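# Overfitting in the Particle-In-Cell control of a Vlasov–Poisson plasma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal magnetic fields for a Vlasov–Poisson plasma are often computed from $N$ randomly drawn particles per species. We ask how much freedom the field may be given before it controls the sample instead of the plasma. We treat two species in one space and two velocity dimensions, and a Particle-In-Cell scheme with exact particle push. The electric field lives on a mesh of width $h$ with $N^{-1/3}\ll h\le N^{-\gamma}$, $\gamma>0$, and the control is not discretized. If the derivatives of the control are bounded by $o((\log N)^2)$, the discrete and the kinetic optimal values agree asymptotically. In contrast, with high probability, a single field of $W^{1,\infty}$-norm at most $(\log N)^{2+\varepsilon}$ can turn all but an arbitrarily small fraction of the particles into individually prescribed directions, up to a vanishing error. The exponent $2$ is optimal even for the $H^1$-norm. If such fields are admissible and the $H^1$-penalty has weight at most $(\log N)^{-4-\varepsilon}$, then for two classes of costs, including Gaussian confinement costs, the discrete optimal value lies a fixed amount below every cost that the plasma can attain.

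**Key words.** Vlasov–Poisson system, ensemble optimal control, Particle-In-Cell method, Monte Carlo methods, overfitting, random area-preserving maps.

**AMS subject classifications.** 49M25, 35Q83, 65C05, 65M75, 37H15, 93B05.

## 1. Introduction

A fusion plasma is kept away from the reactor wall by an external magnetic field, and it is natural to look for this field by solving an optimal control problem. In a computation, the plasma is replaced by finitely many random particles. The optimizer may then find a field that suits these particular particles and says little about the plasma. In this paper, we determine how large the derivatives of the field must be for this to happen.

We work with the model that Bartsch, Knopf, Scheurer & Weber [3] treat numerically. The distribution functions $f^\pm(t,x,v)$ of the ions and the electrons, with $x\in\mathbb R$ and $v\in\mathbb R^2$, satisfy

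$$
\begin{aligned}
&\partial_tf^\pm+\mu_x^\pm v_1\partial_xf^\pm+\mu_v^\pm\big(E_fe_1+\mu_x^\pm Bv^\perp\big)\cdot\partial_vf^\pm=0,\qquad f^\pm|_{t=0}=\mathring f^\pm,\\
&E_f(t,x)=\int_{-\infty}^x\int_{\mathbb R^2}(f^+-f^-)\,dv\,dx'.
\end{aligned}\tag{1.1}
$$

Here $e_1=(1,0)$, $v^\perp=(v_2,-v_1)$, $\mu_x^\pm>0$ and $\mu_v^+>0>\mu_v^-$. The control is the scalar magnetic field $B(t,x)$, and $f_B$ denotes the corresponding solution. With $z=(x,v)$, the problem in [3] is to minimize

$$
\mathcal C(B)+\frac\alpha2\|B\|_{\mathcal V}^2,\qquad 
\mathcal C(B):=\sum_\pm\Big(\int_0^T\!\!\int\theta^\pm f_B^\pm\,dz\,dt+\int\varphi^\pm f_B^\pm(T)\,dz\Big),\tag{1.2}
$$

where $\|\cdot\|_{\mathcal V}$ is an $H^1$-norm in $(t,x)$. The derivatives of $B$ obey box constraints, which we take to be $|\partial_tB|,|\partial_xB|\le K$. In the numerical part of [3], the box is regarded as so large that it is never reached, and the particles are redrawn for each forward solve so that the control is not tuned to one sample. This suggests our question: *given $N$ particles per species, how large may $K$ be, and how small may $\alpha$ be?*

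The control problem for the Vlasov–Poisson system with a magnetic control was analyzed by Knopf [13]. Recently, Albi, Dimarco, Ferrarese & Pareschi [1] computed a magnetic control from a reduced ensemble and validated it numerically on a larger one. For a fixed class of controls, particle approximations of mean-field and ensemble control problems are known to converge; see Fornasier & Solombrino [9], Scagliotti [20] and, for rates, Melnikov & Milz [18]. For neural ODEs, there are generalization bounds [16] and results on steering finitely many non-interacting points [7, 2]. We know of no earlier result that locates the size of the control at which a particle approximation of a kinetic control problem fails.

Neighboring particles are about $1/N$ apart, so one might expect that treating them differently requires derivatives that grow like a power of $N$. We show that the threshold is $(\log N)^{2+o(1)}$. Our results concern the scheme of Section 3.1 under Assumption 3.1: the electric field is computed on a mesh of width $N^{-1/3}\ll h\le N^{-\gamma}$, the particle push is exact, and the control is not discretized. The following hold with high probability, for all neutral $C^1_c$ initial data.

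* If $K=o((\log N)^2)$, the discrete and the kinetic optimal values agree asymptotically, for any $\alpha\ge0$ (Theorem 3.2).
* A field with $\|B\|_{W^{1,\infty}}\le(\log N)^{2+\varepsilon}$ can give all but $\delta N$ particles individually prescribed directions, up to an error $1/N$ in the velocity (Theorem 4.4). In general this is impossible with $\|B\|_{\mathcal V}=o((\log N)^2)$ (Corollary 4.5).
* If $K\ge(\log N)^{2+\varepsilon}$ and $\alpha\le(\log N)^{-4-\varepsilon}$, the discrete optimal value lies a fixed amount below $\inf_B\mathcal C(B)$. We prove this for two classes of costs, one of which contains the confinement cost of [3] (Theorem 5.2).
* If $\alpha(\log N)^4\to\infty$, then for discrete near-minimizers, whatever $K$ is, the particles are asymptotically distributed like fresh test particles moved by the same fields (Theorem 3.3).

The positive results adapt the stability estimates of Dobrushin [8], Hauray [11] and Crippa & De Lellis [6], with position and velocity weighted differently as in Lazarovici & Pickl [14].

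The main work lies in Theorem 4.4. Each particle receives a tiny private kick, which a common chaotic field then amplifies. Using chaos to direct one trajectory to a target is an idea of Shinbrot, Ott, Grebogi & Yorke [21], and our amplifier is related to the random maps studied in [5, 4]. The difficulty is the self-consistent electric field. It perturbs the particles far more than the kicks do, and through the choice of the kicks it depends on the future of the amplifier. A bound on Lyapunov exponents of random maps is therefore not enough. We construct one amplifier that works for *every* electric field that the scheme can produce, and we then restore self-consistency exactly by a fixed point argument.

Section 2 contains preliminaries. In Section 3, we introduce the discrete problem and prove the positive results. Section 4 is devoted to steering the particles individually, and Section 5 to the consequences for the optimal values.

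## 2. Notation and preliminaries

Let $T>0$, and let $\mathring f^\pm\in C^1_c(\mathbb R^3)$ be nonnegative with the same positive mass. After rescaling $f^\pm$, $\mu_v^\pm$ and $B$, we may assume that this mass is one. We put $\omega^\pm:=\mu_x^\pm\mu_v^\pm\ne0$ and $e_2:=(0,1)$, and we often omit the species index. The characteristic system for given fields $E,B$ is

$$
\dot x=\mu_xv_1,\qquad \dot v=\mu_vE(t,x)e_1+\omega B(t,x)v^\perp .\tag{2.1}
$$

All fields below are bounded and Lipschitz in $x$, and all electric fields satisfy $|E|\le1$. The speed therefore changes at rate at most $|\mu_v|$, whatever $B$ is. We fix

$$\Omega=\Omega_x\times\Omega_v=(-R_x,R_x)\times\{|v|<R_v\}$$

so large that all such trajectories starting in $\operatorname{supp}\mathring f^\pm$ stay in a compact subset of $\Omega$ up to time $T$. Since the flow of (2.1) preserves Lebesgue measure, the following facts hold with constants independent of $E$ and $B$.

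* **(F1)** Along each of these trajectories, $x$ and $|v|$ are $C$-Lipschitz functions of time.
* **(F2)** The image of $\mathring f$ under the flow has density at most $\|\mathring f\|_\infty$, and its $x$-marginal has density at most $C$.

We assume $\theta^\pm\in C^1([0,T]\times\overline\Omega)$ and $\varphi^\pm\in C^1(\overline\Omega)$. For fixed $\kappa_t,\kappa_x>0$, we set

$$\|B\|_{\mathcal V}^2:=\int_0^T\!\!\int_{\Omega_x}\big(B^2+\kappa_t|\partial_tB|^2+\kappa_x|\partial_xB|^2\big)\,dx\,dt.$$

For $K\in[1,\infty]$, let $\mathbb B_K$ be the set of Lipschitz functions on $[0,T]\times\overline{\Omega_x}$ with $|\partial_tB|,|\partial_xB|\le K$. For each $B\in\mathbb B_\infty$, system (1.1) has a unique Lipschitz solution $f_B$ supported in $\overline\Omega$, and it is transported by (2.1). This is [3, Theorem 3.5], whose proof restricts $T$ only to keep the support in $\Omega$.

We write $W_1$ for the Wasserstein distance of order one. A statement holds *with high probability* (w.h.p.) if it holds on events whose probability tends to one as $N\to\infty$. Throughout, $N$ is sufficiently large, and $c,C>0$ are independent of $N$ and of the sample. We use two standard results.

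**Lemma 2.1.**

(a) (Fournier & Guillin [10].) *The empirical measure $\nu_N$ of $N$ independent samples from a compactly supported probability measure $\nu$ on $\mathbb R^3$ satisfies $\mathbb E\,W_1(\nu_N,\nu)\le CN^{-1/3}$.*

(b) (McDiarmid [17].) *If a function $G$ of $M$ independent random variables changes by at most $a$ when one of them is changed, then $\mathbb P(G\ge\mathbb EG+t)\le\exp(-2t^2/(Ma^2))$ for $t>0$.*

## 3. Analysis of the discrete optimal control problem

### 3.1. The Particle-In-Cell scheme

Let $I^+:=\{1,\dots,N\}$ and $I^-:=\{N+1,\dots,2N\}$. We draw independent points $z_i$ with law $\mathring f^\pm$ for $i\in I^\pm$.

Let $t^k=kh$ and $x^j=jh$. A *mesh field* is constant in $t$ on each $[t^k,t^{k+1})$ and interpolates its nodal values $E^k_j$ linearly in $x$. On $[0,T]\times\overline{\Omega_x}$, it is determined by $m\le Ch^{-2}$ nodal values. The particles $Z_i=(X_i,V_i)$ start at $z_i$ and solve (2.1) with the mesh field $E_{N,B}$ whose nodal values are

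$$
E_j^k=\frac1N\sum_\pm\pm\sum_{i\in I^\pm}H\Big(\frac{x^j-X_i(t^k)}h\Big),\qquad H(r):=\min\{1,\max\{0,r+\tfrac12\}\}.\tag{3.1}
$$

The scheme is explicit in $k$, so it has exactly one solution for each $B\in\mathbb B_\infty$. Its electric field belongs to

$$
\mathcal Q:=\Big\{E\in\mathbb R^m\ :\ |E^k_j|\le1,\ \ \sum_j|E^k_{j+1}-E^k_j|\le2\ \text{ for all }k\Big\}.
$$

This set is compact and convex, and we equip it with the maximum norm. Each $E\in\mathcal Q$ satisfies

$$|E|\le1,\qquad\|\partial_xE(t)\|_{L^1(\Omega_x)}\le2,\qquad|\partial_xE|\le2/h.\tag{3.2}$$

The scheme is an idealization of the forward solver in [3]. It uses linear charge assignment instead of occupation numbers and the exact flow instead of the Boris pusher, and no particle reaches the boundary. The control remains a function, as in Hinze's variational discretization [12].

**Assumption 3.1.** *The mesh width $h=h_N$ satisfies $h\le N^{-\gamma}$ for some fixed $\gamma>0$, and $Nh^3\to\infty$.*

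The second condition says that the number of particles per phase-space cell tends to infinity. Assumption 3.1 is in force from now on.

Let $f_{N,B}^\pm(t):=\frac1N\sum_{i\in I^\pm}\delta_{Z_i(t)}$, and define $\mathcal C_N(B)$ as in (1.2) with $f_{N,B}$ in place of $f_B$. The optimal values are

$$
\mathcal J(K,\alpha):=\inf_{B\in\mathbb B_K}\Big(\mathcal C(B)+\frac\alpha2\|B\|^2_{\mathcal V}\Big),\qquad
\mathcal J_N(K,\alpha):=\inf_{B\in\mathbb B_K}\Big(\mathcal C_N(B)+\frac\alpha2\|B\|^2_{\mathcal V}\Big).
$$

By Lemma 2.1(a) and Markov's inequality, w.h.p. there are couplings $\pi^\pm$ of $\mathring f^\pm$ and the initial empirical measures such that

$$\sum_\pm\int|z-\hat z|\,d\pi^\pm(z,\hat z)\le h.\tag{3.3}$$

### 3.2. Consistency under box constraints

**Theorem 3.2 (Uniform consistency).** *W.h.p., for all $K\in[1,\infty)$ and all $B\in\mathbb B_K$,*

$$\sup_{t\le T}W_1\big(f^\pm_{N,B}(t),f^\pm_B(t)\big)\le Ce^{C\sqrt K}h,$$

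*where $C$ is independent of $K$ and $B$. In particular, if $K_N=o((\log N)^2)$, then*

$$\sup_{B\in\mathbb B_{K_N}}|\mathcal C_N(B)-\mathcal C(B)|\to0\quad\text{and}\quad\sup_{\alpha\ge0}|\mathcal J_N(K_N,\alpha)-\mathcal J(K_N,\alpha)|\to0\quad\text{in probability.}$$

*Proof.* Assume (3.3). Let $(X,V)$ be the characteristic of (1.1) starting at $z$, and let $(\hat X,\hat V)$ be the particle starting at $\hat z$. Put

$$d_x(t):=\sum_\pm\int|X-\hat X|\,d\pi^\pm,\qquad d_v(t):=\sum_\pm\int|V-\hat V|\,d\pi^\pm.$$

Clearly $\dot d_x\le Cd_v$. Since $(V-\hat V)^\perp$ is orthogonal to $V-\hat V$,

$$\tfrac{d}{dt}|V-\hat V|\le C|B(t,X)-B(t,\hat X)|+C|E_{f_B}(t,X)-E_{N,B}(t,\hat X)|.\tag{3.4}$$

Consider a second coupled pair of positions $(X',\hat X')$. Up to the sign of its charge, it contributes $\mathbf 1_{X>X'}$ to $E_{f_B}(t,X)$. By (3.1) and (F1), it contributes to $E_{N,B}(t,\hat X)$ a number in $[0,1]$ that equals $\mathbf 1_{\hat X>\hat X'}$ if $|\hat X-\hat X'|>Ch$. The two contributions thus agree unless

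$$|X-X'|\le2|X-\hat X|+Ch\quad\text{or}\quad|X-X'|\le2|X'-\hat X'|+Ch.$$

We integrate over both pairs, using (F2) for $X'$ in the first case and for $X$ in the second. This bounds the integral of the last term in (3.4) by $C(d_x+h)$. Hence $\dot d_v\le CKd_x+Ch$.

The function $d:=\sqrt Kd_x+d_v$ therefore satisfies $\dot d\le C\sqrt Kd+Ch$ and $d(0)\le2\sqrt Kh$. Gronwall's lemma gives the estimate. The remaining claims follow because $\theta^\pm,\varphi^\pm$ are Lipschitz and $h\le N^{-\gamma}$. ∎

### 3.3. The effect of the penalty alone

Let $g^\pm_{N,B}(t)$ be the image of $\mathring f^\pm$ under the flow of (2.1) with the fields $E_{N,B}$ and $B$. This is the law of a fresh test particle that is moved by the fields of the simulation but does not contribute to them.

**Theorem 3.3 (Comparison with test particles).** *W.h.p., for all $B\in\mathbb B_\infty$,*

$$\sup_{t\le T}W_1\big(f^\pm_{N,B}(t),g^\pm_{N,B}(t)\big)\le C\,\frac{(\|B\|_{\mathcal V}+\log N)^{1/2}}{\log N},$$

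*where $C$ is independent of $B$.*

*Proof.* Assume (3.3), and put $R:=\|B\|_{\mathcal V}+\log N$ and $E:=E_{N,B}$. We may assume $R\le(\log N)^2$, since $\Omega$ is bounded. Let $\mathcal M(t,\cdot)$ be the Hardy–Littlewood maximal function of $(|\partial_xB|+|\partial_xE|)\mathbf 1_{\Omega_x}$. For $x,\hat x\in\Omega_x$,

$$|B(t,x)-B(t,\hat x)|+|E(t,x)-E(t,\hat x)|\le2\mathcal M(t,x)|x-\hat x|.$$

We apply the $L^2$ maximal inequality to $\partial_xB$, and the weak $L^1$ inequality together with (3.2) to $\partial_xE$. This yields

$$\int_0^T\!\!\int_{\Omega_x}\mathcal M\,dx\,dt\le C\|B\|_{\mathcal V}+C+C\int_1^{2/h}\frac{d\lambda}\lambda\le CR.$$

Let $Z,\hat Z$ be the trajectories in the fields $E,B$ that start at $z,\hat z$, and put $d:=\sqrt R|X-\hat X|+|V-\hat V|$. As in (3.4),

$$\dot d\le C\big(\sqrt R+R^{-1/2}\mathcal M(t,X)\big)d.$$

With $a:=\sqrt Rh$, it follows from (3.3) and (F2) that

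$$\int\log\big(1+|Z(t)-\hat Z(t)|/a\big)\,d\pi^\pm\le\int\log\big(1+d(t)/a\big)\,d\pi^\pm\le C\sqrt R.$$

By concavity, $r\le D\log(1+r/a)/\log(1+D/a)$ for $0\le r\le D:=\operatorname{diam}\Omega$. Since $\log(1+D/a)\ge c\log N$, the claim follows. ∎

Comparison with $B=0$ shows that every control whose discrete objective is at most $\mathcal J_N(K,\alpha)+1$ satisfies $\|B\|_{\mathcal V}\le C\alpha^{-1/2}$. For these controls, the bound in Theorem 3.3 tends to zero if $\alpha(\log N)^4\to\infty$, even for $K=\infty$.

## 4. Steering the particles individually

In this section, we fix $\varepsilon,\delta\in(0,1)$, a time $t_1\in(0,T]$ and a field $\bar B\in\mathbb B_\infty$ that vanishes for $t$ near $t_1$. We choose an integer $q\ge2$ and a speed $s_0>0$ with

$$\frac{38}{q-1}<\varepsilon,\qquad\pi s_0^2\,|\Omega_x|\max_\pm\|\mathring f^\pm\|_\infty\le\frac\delta{20}.$$

Constants may depend on all of these choices, but not on $E\in\mathcal Q$. We set

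$$
L:=(\log N)^{1/(q-1)},\qquad\sigma:=L^{-q-5},\qquad n:=\lceil5q\log_2N\rceil,\qquad r_k:=L^{-4}\,2^{(k-n)/q}.\tag{4.1}
$$

Then $n\le CL^{q-1}$ and $r_0\le N^{-5}$. The amplifier will consist of $n$ steps of duration $\sigma$ and one final pulse. It acts on $[t_0,t_1]$, and the private kicks act on $[t_*,t_0]$, where

$$t_0:=t_1-(n+L^{-9})\sigma,\qquad t_*:=t_0-N^{-2}.$$

Since $t_*\to t_1$, the field $\bar B$ vanishes on $[t_*,t_1]$.

### 4.1. Construction of the amplifier

We use the variables

$$\tau=(t-t_0)/\sigma,\qquad y=Lx/\sigma,\qquad v=s(\cos\psi,\sin\psi),\qquad b=\sigma B,$$

and we write $w=(y,\psi)$ and $\zeta=(w,s)\in\mathcal Z:=\mathbb R^2\times[s_0/2,R_v]$. System (2.1) becomes

$$
\frac{d\zeta}{d\tau}=\big(L\mu_xs\cos\psi,\ -\omega b,\ 0\big)+\sigma E\,U(\zeta),\qquad U:=\mu_v\big(0,\ -s^{-1}\sin\psi,\ \cos\psi\big).\tag{4.2}
$$

Fix $\beta\in C_c^\infty((0,1))$ with $\beta\ge0$ and $\int\beta=1$. A *random profile* is a function $p(y)=\xi_0+\xi_1\cos y+\xi_2\sin y$, where $\xi_0$ is uniform on $[-1,1]$ and, independently, $(\xi_1,\xi_2)$ is uniform on the unit disc. With independent random profiles $p_k,\tilde p_k$, we define

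$$
\begin{aligned}
b(\tau,y):={}&\sum_{k=1}^nL^8\Big[\beta\big(L^8(\tau-k+1)\big)p_k(y)+\beta\big(L^8(k-\tau)\big)\tilde p_k(y)\Big]\\
&+L^{17}\beta\big(L^9(\tau-n)\big)\sin y .
\end{aligned}
$$

The corresponding field $B^{\rm amp}=b/\sigma$ is smooth and supported in $t_0<t<t_1$. It satisfies

$$\|B^{\rm amp}\|_{W^{1,\infty}}\le CL^{26}\sigma^{-2}=C(\log N)^{2+38/(q-1)}.\tag{4.3}$$

For $1\le k\le n$, let $S_k:\mathcal Z\to\mathcal Z$ be the flow of (4.2) with $E=0$ from $\tau=k-1$ to $\tau=k$. It fixes $s$ and preserves area in $w$. It factors as $S_k=\tilde P_k\circ F\circ P_k$, where $P_k,\tilde P_k$ describe the two pulses and

$$F(y,\psi,s)=\big(y+(L-2L^{-7})\mu_xs\cos\psi,\ \psi,\ s\big).$$

If the duration of a pulse is rescaled to one, the equation for $y$ has the small coefficient $L^{-7}$. Smooth dependence on this coefficient gives

$$P_k=P_k^0+O(L^{-7})\ \text{ in }C^2(\mathcal Z),\qquad P^0_k(y,\psi,s):=(y,\psi-\omega p_k(y),s),\tag{4.4}$$

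and similarly for $\tilde P_k$ and the inverses. Parts of pulses also have bounded first and second derivatives. Consequently:

* **(F3)** For $E=0$, the flow from $k-1$ to any $\tau\in[k-1,k]$, and its inverse, have first derivatives $O(L)$ and second derivatives $O(L^2)$ on $\mathcal Z$.

**Lemma 4.1 (Expansion in one step).** *For $\varkappa\in(0,1)$, $\zeta\in\mathcal Z$ and every unit vector $e\in\mathbb R^2$,*

$$\mathbb E\,|D_wS_k^{\pm1}(\zeta)e|^{-\varkappa}\le C_\varkappa L^{-\varkappa}.$$

*Proof.* The inverse $S_k^{-1}$ has the same structure as $S_k$, so we only treat $S_k$. The factor $D_w\tilde P_k$ has a bounded inverse and can be dropped. Replacing $P_k$ by $P_k^0$ changes $D_w(F\circ P_k)$ by $O(L^{-6})$, whereas $|D_w(F\circ P_k^0)e|\ge c/L$. For $e=(e',e'')$, it therefore suffices to consider the vector

$$D_w(F\circ P^0_k)e=\big(e'+\Lambda(e''+\lambda e'),\ e''+\lambda e'\big),$$

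where $\lambda:=-\omega p_k'(y)$ and $\Lambda:=-(L-2L^{-7})\mu_xs\sin(\psi-\omega p_k(y))$.

The pair $(p_k(y),\lambda)$ has a bounded density with bounded support, uniformly in $y$. We first integrate in $\lambda$. If $|\Lambda|\le1$, the vector has length at least $c$. If $|\Lambda|\ge1$, its first component is $a_0+a_1\lambda$ with

$$|a_0|+2|a_1|=|e'+\Lambda e''|+2|\Lambda e'|\ge|\Lambda|,$$

and $\int_{|\lambda|\le C}|a_0+a_1\lambda|^{-\varkappa}d\lambda\le C_\varkappa(|a_0|+|a_1|)^{-\varkappa}$. In both cases, the integral in $\lambda$ is at most $C_\varkappa|\Lambda|^{-\varkappa}$. Since $|\sin|^{-\varkappa}$ is locally integrable, integration in $p_k(y)$ completes the proof. ∎

For $1\le l\le q$, and whenever the indices lie in $\{1,\dots,n\}$, put

$$A^+_{k,l}:=D_w(S_{k+l}\circ\dots\circ S_{k+1}),\qquad A^-_{k,l}:=D_w(S^{-1}_{k-l+1}\circ\dots\circ S_k^{-1}).$$

Here the sign refers to the direction of time. For $q\le k<n$, let $l_k:=q$ if $r_k\le L^{-q-3}$, and let $l_k:=1$ otherwise. The second case occurs for $O(\log L)$ indices. In both cases,

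$$k+l_k\le n\quad\text{and}\quad r_k\le L^{-l_k-3}.\tag{4.5}$$

For each species, we define the exceptional sets

$$
\begin{aligned}
\mathcal E_0&:=\{\zeta:\ |A^+_{0,q}e_2|\le L^{q-1/2}\},\\
\mathcal E_k&:=\{\zeta:\ |A^+_{k,l_k}e|\le3\text{ and }|A^-_{k,l_k}e|\le3\text{ for some unit vector }e\},\qquad q\le k<n,\\
\mathcal E_n&:=\{\zeta:\ |A^-_{n,1}e_2|\le3\ \text{ or }\ |\cos y|\le1/L\},
\end{aligned}
$$

and $\mathcal E_k:=\emptyset$ for $0<k<q$. Excluding vectors that stay bounded in both directions of time is a finite-time version of Mañé's quasi-Anosov condition [15]. The sets $\mathcal E_k$ are $2\pi$-periodic in $\psi$, and $|\mathcal E_k|$ denotes the Lebesgue measure of the corresponding set of points $(x,v)\in\Omega$.

**Lemma 4.2 (Choice of the profiles).** *The profiles can be chosen, for each $N$, such that $\sum_{k=0}^n|\mathcal E_k|\to0$ for both species.*

*Proof.* Let $\varkappa:=1-1/(4q)$, and fix $\zeta$. By independence and Lemma 4.1,

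$$\mathbb E|A^\pm_{k,l}e|^{-\varkappa}\le CL^{-\varkappa l}\qquad\text{for }|e|=1.\tag{4.6}$$

Markov's inequality and Fubini's theorem give $\mathbb E|\mathcal E_0|+\mathbb E|\mathcal E_n|\le CL^{-\varkappa/2}$.

Now let $q\le k<n$, $l:=l_k$ and $A^\pm:=A^\pm_{k,l}(\zeta)$. These two matrices are independent and satisfy $1\le\|A^\pm\|\le CL^l$. We condition on $A^-$. The unit vectors with $|A^-e|\le3$ lie in two arcs of length at most $C/\|A^-\|$. These arcs have a $cL^{-l}$-net with at most $CL^l/\|A^-\|$ points. If $c$ is small and $\zeta\in\mathcal E_k$, then $|A^+e|\le4$ at some point $e$ of this net. Using (4.6) twice, we obtain

$$\mathbb P(\zeta\in\mathcal E_k)\le CL^{l-\varkappa l}\,\mathbb E\|A^-\|^{-1}\le CL^{l-\varkappa l}\,\mathbb E\|A^-\|^{-\varkappa}\le CL^{l-2\varkappa l}\le CL^{-l+1/2}.$$

Summing over $k$ and over both species, the expected total measure is at most

$$C\big(L^{-\varkappa/2}+nL^{-q+1/2}+L^{-1/2}\log L\big),$$

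which tends to zero. Some realization does not exceed this bound. ∎

From now on, the profiles are fixed as in Lemma 4.2. Thus $B^{\rm amp}$ depends neither on the sample nor on the electric field.

### 4.2. One particle in a prescribed electric field

For $u\in[0,1]$, let

$$B^u:=\bar B+B^{\rm amp}+uN^{-2}\beta\big(N^2(t-t_*)\big).$$

For $E\in\mathcal Q$, let $Z(t;z,E,u)=(X,V)(t;z,E,u)$ solve (2.1) with the fields $E,B^u$ and the initial value $z\in\operatorname{supp}\mathring f$ at time $0$. We call $z$ *steerable for $E$* if, for every unit vector $\mathbf n$, there is $u\in[0,1]$ such that $V(t_1;z,E,u)$ lies on the ray $[s_0/2,\infty)\,\mathbf n$.

**Proposition 4.3 (Robust amplification).** *For all large $N$, every $E\in\mathcal Q$ and both species, the points that are not steerable for $E$ have $\mathring f$-measure at most $\delta/10$.*

*Proof.* *Step 1: Good points.* We call the trajectory with $u=0$ the base trajectory. Let $X$ be its position and $\zeta_k=(y_k,\psi_k,s_k')$ its state at $\tau=k$. We call $z$ *good* if

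1. its speed at time $t_*$ is at least $s_0$;
2. $\zeta_k\notin\mathcal E_k$ for $0\le k\le n$;
3. for $1\le k\le n$, with $t=t_0+\sigma\tau$,
$$\int_{k-1}^k\int_{\{x\in\Omega_x:\,|x-X(t)|\le\sigma Lr_{k-1}\}}|\partial_xE(t,x)|\,dx\,d\tau\le r_{k-1}.$$

By (F2), condition 1 fails on a set of $\mathring f$-measure at most $\delta/20$. If it holds, then by (F1) the speed stays above $s_0/2$ on $[t_*,t_1]$ for every $u$. By (F2) and Lemma 4.2, condition 2 excludes a further measure $o(1)$. By (F2) and (3.2), the integral in condition 3 has mean at most $C\sigma Lr_{k-1}$. This condition therefore excludes a measure at most $Cn\sigma L=o(1)$. All these bounds are uniform in $E$, so it remains to prove that good points are steerable.

*Step 2: Choice of the kick.* Let $z$ be good. We choose the angle $\psi$ continuously in $(t,u)\in[t_*,t_1]\times[0,1]$. Let $(Y_k,\Sigma_k)\in\mathbb R^2\times\mathbb R$ be the difference, in the variables $(w,s)$ at $\tau=k$, between the trajectory with parameter $u$ and the base trajectory.

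The interval $[t_*,t_0]$ has length $N^{-2}\ll h$. By (3.2) and Gronwall's lemma, the two trajectories differ there by $O(uN^{-4})$ in velocity, and hence by $O(uN^{-6})$ in position. The equations for $\psi$ and $s$ then show that, at time $t_0$, the angles differ by $-\omega uN^{-4}+O(uN^{-6})$ and the speeds by $O(uN^{-6})$. As $L$ and $1/\sigma$ are powers of $\log N$, we obtain

$$Y_0=-\omega uN^{-4}\big(e_2+O(\sigma)\big),\qquad|\Sigma_0|\le\sigma|Y_0|.\tag{4.7}$$

The continuous function $u\mapsto\max_{0\le k\le n}|Y_k|/r_k$ vanishes at $u=0$ and exceeds one at $u=1$, because $r_0\le N^{-5}$. We fix $u$ such that

$$|Y_k|\le r_k\ \text{ for all }0\le k\le n,\quad\text{with equality for some }k.\tag{4.8}$$

We will show that equality can only occur for $k=n$.

*Step 3: Linearization over one step.* We claim that, for $1\le k\le n$,

$$
|\zeta_k-S_k(\zeta_{k-1})|+|\zeta_{k-1}-S_k^{-1}(\zeta_k)|\le C\sigma L^2,\tag{4.9}
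$$

$$
|Y_k-D_wS_k(\zeta_{k-1})Y_{k-1}|\le C(\sigma L^4+L^2r_k)\,r_k.\tag{4.10}
$$

Let $\Psi_\tau$ be the flow in (F3). On $[k-1,k]$, we write the base trajectory as $\Psi_\tau(\eta(\tau))$. Then

$$\frac{d\eta}{d\tau}=\sigma E(t,X)\,W(\tau,\eta),\qquad W:=(D\Psi_\tau)^{-1}\,(U\circ\Psi_\tau),$$

where $|W|\le CL$ and $|D_\eta W|\le CL^3$ by (F3). Hence $|\eta(k)-\zeta_{k-1}|\le C\sigma L$, which gives (4.9).

Define $\tilde\eta$ in the same way for the trajectory with parameter $u$, whose position we call $\tilde X$. Put $r:=r_{k-1}$, and suppose inductively that $|\Sigma_{k-1}|\le r$. Then $|\tilde\eta-\eta|\le2r$ at $\tau=k-1$. As long as $|\tilde\eta-\eta|\le3r$, we have $|\tilde X-X|\le C\sigma r\le\sigma Lr$ and

$$\Big|\frac d{d\tau}(\tilde\eta-\eta)\Big|\le C\sigma L^3r+C\sigma L\,|E(t,\tilde X)-E(t,X)|.$$

By condition 3, the $\tau$-integral of the right-hand side is at most $C\sigma L^3r<r$. The bound $3r$ thus persists throughout the step, and

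$$(\tilde\eta-\eta)(k)=(Y_{k-1},\Sigma_{k-1})+O(\sigma L^3r).\tag{4.11}$$

The last component of $\eta$ is the speed, so $|\Sigma_k-\Sigma_{k-1}|\le C\sigma L^3r_{k-1}$. Summing the geometric series and using (4.7), we find $|\Sigma_k|\le C\sigma L^3r_k\le r_k$, with $C$ independent of $k$. This closes the induction.

Finally, $(Y_k,\Sigma_k)=S_k(\tilde\eta(k))-S_k(\eta(k))$, and both arguments lie within $C(\sigma L+r)$ of $\zeta_{k-1}$. Taylor's formula, (F3), (4.11) and the bound on $\Sigma_{k-1}$ yield (4.10).

*Step 4: Linearization over several steps.* Let $1\le l\le q$ and $0\le k,\,k\pm l\le n$. We claim that

$$|Y_{k\pm l}-A^\pm_{k,l}(\zeta_k)Y_k|\le CL^{-1}r_k\qquad\text{if }r_k\le L^{-l-3}.\tag{4.12}$$

Let $(\bar\zeta_j)$ be the orbit of the maps $S_j$ with $\bar\zeta_k=\zeta_k$. By (4.9) and (F3), $|\bar\zeta_{k\pm i}-\zeta_{k\pm i}|\le C\sigma L^{i+1}$ for $1\le i\le l$. Consider the $i$-th step away from $k$, in either direction. If we evaluate the matrix in (4.10) along $(\bar\zeta_j)$ instead of $(\zeta_j)$, the error in this step is at most $C(\sigma L^{i+3}+L^2r_k)r_k$. Propagating it to the index $k\pm l$ multiplies it by at most $CL^{l-i+1}$. The total error is therefore at most

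$$C\big(\sigma L^{l+4}+L^{l+2}r_k\big)r_k,$$

which proves (4.12).

*Step 5: The index of equality.* By (4.8) and (4.12), $|A^+_{0,q}(\zeta_0)Y_0|\le3r_0$. Since $\zeta_0\notin\mathcal E_0$, it follows from (4.7) that $|Y_0|\le CL^{-q+1/2}r_0$. Another application of (4.12) gives $|Y_l|\le CL^{-1/2}r_0<r_l$ for $0\le l<q$.

Next, suppose that $|Y_k|=r_k$ for some $q\le k<n$. By (4.8), $|Y_{k\pm l_k}|\le2r_k$. In view of (4.5) and (4.12), the unit vector $e=Y_k/r_k$ satisfies $|A^\pm_{k,l_k}(\zeta_k)e|\le3$ for both signs. This contradicts $\zeta_k\notin\mathcal E_k$.

We conclude that $|Y_n|=r_n=L^{-4}$.

*Step 6: The final pulse.* By (4.8) and (4.12), $|A^-_{n,1}(\zeta_n)Y_n|\le2r_n$. Let $\Delta y$ be the first component of $Y_n$. If $|\Delta y|\le L^{-6}$, then $Y_n/r_n=\pm e_2+O(L^{-2})$, and so $|A^-_{n,1}(\zeta_n)e_2|\le3$. This is impossible since $\zeta_n\notin\mathcal E_n$. Hence $L^{-6}\le|\Delta y|\le L^{-4}$. As $|\cos y_n|>1/L$, we obtain

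$$|\sin(y_n+\Delta y)-\sin y_n|\ge\tfrac12L^{-7}.$$

During the final pulse, $y$ changes by $O(L^{-8})$. The angle of a trajectory that enters the pulse at $y$ therefore changes by $-\omega L^8\sin y+O(1)$. At time $t_1$, the angles for the parameters $0$ and $u$ thus differ by at least $\frac12|\omega|L-C>2\pi$. By the intermediate value theorem, every direction is attained for some parameter in $[0,u]$. Hence $z$ is steerable. ∎

### 4.3. All particles in the self-consistent electric field

**Theorem 4.4 (Individual steering by one field).** *Let Assumption 3.1 hold. Let $\varepsilon,\delta\in(0,1)$ and $t_1\in(0,T]$, and let $\bar B\in\mathbb B_\infty$ vanish for $t$ near $t_1$. Then there are times $t_*=t_*(N)\to t_1$ such that the following holds w.h.p. For every choice of unit vectors $\mathbf n_1,\dots,\mathbf n_{2N}$, there is a field $B\in\mathbb B_\infty$ with*

$$B=\bar B\ \text{ for }t\notin(t_*,t_1),\qquad\|B\|_{W^{1,\infty}}\le(\log N)^{2+\varepsilon},$$

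*for which the solution of the scheme of Section 3.1 satisfies*

$$\big|V_i(t_1)-|V_i(t_1)|\,\mathbf n_i\big|\le1/N\quad\text{for all but at most }\delta N\text{ indices }i.\tag{4.13}$$

*Proof.* Write $Z_i(t;E,u):=Z(t;z_i,E,u)$. By (3.2), (4.3) and Gronwall's lemma,

$$|Z_i(t;E,u)-Z_i(t;E',u)|\le\Gamma\|E-E'\|_\infty,\qquad\Gamma:=e^{C/h}.\tag{4.14}$$

Let $a:=N^{-2}/\Gamma$. The set $\mathcal Q$ has a deterministic $a$-net $\mathcal N\subset\mathcal Q$ with at most

$$(C/a)^m\le\exp(Ch^{-3})=e^{o(N)}$$

points, by Assumption 3.1.

*Step 1: A good event.* Call the index $i$ *isolated for $E$* if $X_i(t_*;E,0)$ has distance more than $N^{-3/2}$ from the positions of all other particles at time $t_*$. For fixed $E$, let $G_E$ be the number of non-isolated indices plus the number of non-steerable ones. By (F2) and Proposition 4.3,

$$\mathbb EG_E\le CN^{1/2}+\delta N/5\le\delta N/4.$$

Adding or removing one point on the line changes the number of isolated points by at most two. Changing one $z_i$ therefore changes $G_E$ by at most five. Lemma 2.1(b) gives $\mathbb P(G_E\ge\delta N/2)\le e^{-cN}$. Hence, w.h.p.,

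$$G_E\le\delta N/2\quad\text{for all }E\in\mathcal N.\tag{4.15}$$

We fix such a sample and arbitrary directions $\mathbf n_i$.

*Step 2: Kicks that depend continuously on $E$.* We give each particle its own grid in $\mathbb R^m$. Shifted grids of this kind are a classical device in dimension theory; cf. Ostrand [19].

Let $\mathcal G_i$ be the family of closed cubes of side $a$ whose vertices have all coordinates in $a(\mathbb Z+\frac i{2N})$. Denote the coordinates of $E\in\mathbb R^m$ by $E_\nu$, and put

$$\chi_i(E):=\min\Big\{1,\ \frac{5N}a\min_{1\le\nu\le m}\operatorname{dist}\Big(E_\nu,\ a\big(\mathbb Z+\tfrac i{2N}\big)\Big)\Big\}.$$

This function is continuous and vanishes on the boundaries of the cubes in $\mathcal G_i$. The sets $a(\mathbb Z+\frac i{2N})$ are at least $a/(2N)$ apart. Each coordinate can therefore cause $\chi_i(E)<1$ for at most one $i$, so that

$$\#\{i:\chi_i(E)<1\}\le m\quad\text{for every }E.\tag{4.16}$$

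For each cube $\mathsf C\in\mathcal G_i$ that meets $\mathcal Q$, we define $u_{i,\mathsf C}\in[0,1]$ as follows. If

$$|X_i(t_*;E,0)-X_j(t_*;E,0)|\ge\tfrac12N^{-3/2}\quad\text{for all }j\ne i\text{ and all }E\in\mathsf C\cap\mathcal Q,\tag{4.17}$$

we take a minimizer of

$$u\mapsto\max_{E\in\mathsf C\cap\mathcal Q}\operatorname{dist}\big(V_i(t_1;E,u),\ [s_0/2,\infty)\,\mathbf n_i\big).\tag{4.18}$$

Otherwise, we put $u_{i,\mathsf C}:=0$. The formula $u_i(E):=\chi_i(E)u_{i,\mathsf C}$ for $E\in\mathsf C\cap\mathcal Q$ defines a continuous function $u_i:\mathcal Q\to[0,1]$.

Let $E\in\mathcal Q$, and choose $E^0\in\mathcal N$ with $\|E-E^0\|_\infty\le a$. Suppose that $i$ is isolated and steerable for $E^0$ and that $\chi_i(E)=1$. The cube $\mathsf C\in\mathcal G_i$ containing $E$ lies within $2a$ of $E^0$. By (4.14), condition (4.17) holds, and the minimum of (4.18) is at most $2N^{-2}$. Hence $V:=V_i(t_1;E,u_i(E))$ satisfies

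$$\big|V-|V|\mathbf n_i\big|\le4N^{-2}.\tag{4.19}$$

By (4.15) and (4.16), for *every* $E\in\mathcal Q$, inequality (4.19) holds for all but $\delta N/2+m\le\delta N$ indices.

*Step 3: Self-consistency.* For $E\in\mathcal Q$, let $\mathcal T(E)\in\mathcal Q$ be the mesh field obtained by inserting the positions $X_i(t^k;E,u_i(E))$ into (3.1). The map $\mathcal T$ is continuous. By Brouwer's theorem, it has a fixed point $E^*$.

Put $u_i^*:=u_i(E^*)$ and $x_i^*:=X_i(t_*;E^*,0)$. Choose $\chi\in C_c^\infty((-\frac14,\frac14))$ with $\chi=1$ on $[-\frac18,\frac18]$, and define

$$B:=\bar B+B^{\rm amp}+N^{-2}\beta\big(N^2(t-t_*)\big)\sum_{i=1}^{2N}u_i^*\,\chi\big(N^{3/2}(x-x_i^*)\big).\tag{4.20}$$

If $u_i^*\ne0$, then $|x_i^*-x_j^*|\ge\frac12N^{-3/2}$ for all $j\ne i$, by (4.17). The nonzero summands thus have disjoint supports, and the last term of (4.20) is bounded in $W^{1,\infty}$ uniformly in $N$. By (4.3) and the choice of $q$, the field $B$ satisfies the required bound.

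During $[t_*,t_0]$, each particle moves by $O(N^{-2})$. It therefore stays where its own cutoff equals one, and it meets no other nonzero summand. Consequently, $B=B^{u_i^*}$ along the trajectory $Z_i(\cdot\,;E^*,u_i^*)$, for every $i$. Since $\mathcal T(E^*)=E^*$, these trajectories form the unique solution of the scheme with control $B$. Now (4.13) follows from (4.19). ∎

**Corollary 4.5 (The exponent 2 is optimal).** *There are $\delta_0,c>0$ such that, w.h.p., every $B\in\mathbb B_\infty$ that satisfies (4.13) with $\delta\le\delta_0$ and $\mathbf n_i=e_1$ for all $i$ obeys*

$$\|B\|_{\mathcal V}\ge c(\log N)^2\qquad\text{and}\qquad W_1\big(f^\pm_{N,B}(t_1),f_B^\pm(t_1)\big)\ge c.$$

*In particular, $\sqrt K$ cannot be replaced by a smaller power of $K$ in Theorem 3.2.*

*Proof.* The Lipschitz function $|v|-v_1$ is positive almost everywhere. Its integral against any probability density on $\Omega$ bounded by $\|\mathring f\|_\infty$ is therefore at least some $c_0>0$. Its integral against $f^\pm_{N,B}(t_1)$ is at most $2R_v\delta+1/N$. For small $\delta_0$, it follows from (F2) that $f^\pm_{N,B}(t_1)$ has $W_1$-distance at least $c$ from both $f^\pm_B(t_1)$ and $g^\pm_{N,B}(t_1)$. Theorem 3.3 now gives the lower bound on $\|B\|_{\mathcal V}$. The last claim follows by taking the field from Theorem 4.4 with $\varepsilon$ small. ∎

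## 5. Overfitting in the optimal control problem

Let $\mathcal C^*:=\inf_{B\in\mathbb B_\infty}\mathcal C(B)$. This is the best cost available to the plasma without any constraint or penalty, so $\mathcal J(K,\alpha)\ge\mathcal C^*$ for all $K$ and $\alpha\ge0$.

**Assumption 5.1.** *One of the following holds.*

(a) *For at least one species, $\varphi(x,v)>\varphi_*(x,v):=\min_{|v'|=|v|}\varphi(x,v')$ for almost all $(x,v)\in\Omega$.*

(b) *The functions $\theta^\pm$ depend on $v$ only through $|v|$, and $\varphi^\pm=\Phi^\pm(x^2+c^\pm|v|^2)$ with $c^\pm>0$, $\Phi^\pm\in C^2([0,\infty))$ and $(\Phi^\pm)'>0$.*

Case (a) contains terminal costs that increase strictly with the distance from a target with nonzero velocity. After a translation in $x$, case (b) contains the Gaussian costs of the confinement experiment in [3, Section 5].

**Theorem 5.2 (Overfitting).** *Let Assumptions 3.1 and 5.1 hold. There is $c_*>0$ with the following property. If $\varepsilon>0$,*

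$$K_N\ge(\log N)^{2+\varepsilon}\qquad\text{and}\qquad0\le\alpha_N\le(\log N)^{-4-\varepsilon},$$

*then w.h.p.*

$$\mathcal J_N(K_N,\alpha_N)\le\mathcal C^*-c_*.$$

*In particular, every control whose discrete objective is within $c_*/2$ of the infimum satisfies $\mathcal C_N(B)\le\mathcal C(B)-c_*/2$.*

*Proof.* We may assume $\varepsilon<1$. Let $\lambda>0$ be small, and choose $B_0\in\mathbb B_\infty$ with $\mathcal C(B_0)\le\mathcal C^*+\lambda^2$. Write $f:=f_{B_0}$. In this proof, the constants $C$ and $c_1$ are independent of $\lambda$, $\varepsilon$ and $B_0$, and $o(1)$ refers to $N\to\infty$ with these fixed.

We will specify times $t_2<t_1\le T$ below. Let $\bar B\in\mathbb B_\infty$ agree with $B_0$ for $t\le t_2$ and vanish for $t\ge(t_1+t_2)/2$. We apply Theorem 4.4 with $\varepsilon/4$ in place of $\varepsilon$ and with $\delta=\lambda$. For any choice of directions, the resulting field satisfies $B\in\mathbb B_{K_N}$ and $\alpha_N\|B\|_{\mathcal V}^2=o(1)$. Up to time $t_2$, the particles move as they do under $B_0$, so the directions may be chosen in terms of $Z_i(t_2)$. By Theorem 3.2, w.h.p.

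$$\sup_{t\le t_2}W_1\big(f^\pm_{N,B}(t),f^\pm(t)\big)=o(1).\tag{5.1}$$

Let $\mathcal F$ be the set of pairs $g=(g^+,g^-)$ of probability densities on $\Omega$ with $g^\pm\le\|\mathring f^\pm\|_\infty$. It is weak-$*$ compact in $L^\infty$ and contains $f(t)$ for every $t$.

*Case (a).* By compactness, $\sum_\pm\int(\varphi^\pm-\varphi^\pm_*)g^\pm\,dz\ge c_1>0$ on $\mathcal F$. Take $t_1:=T$ and $t_2:=T-\lambda$. Let $\mathbf n_i$ minimize $\mathbf n\mapsto\varphi(X_i(t_2),|V_i(t_2)|\mathbf n)$ on the unit circle, and put

$$I:=\sum_\pm\int\varphi_*^\pm f^\pm(t_2)\,dz.$$

The function $\varphi_*$ is Lipschitz and depends only on $(x,|v|)$. By (F1), the terminal cost of $f$ is thus at least $I+c_1-C\lambda$. By (F1), (4.13) and (5.1), the terminal cost of the particles is at most $I+C\lambda+o(1)$. The running costs differ by at most $C\lambda+o(1)$. Hence

$$\mathcal C_N(B)\le\mathcal C^*-c_1+C\lambda+o(1),$$

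and the claim follows by fixing $\lambda$ small.

*Case (b).* Along any solution of (2.1), we have $\frac d{dt}\varphi=G\,v_1$, where

$$G(x,|v|,E):=2\Phi'(x^2+c|v|^2)\,(\mu_xx+c\mu_vE)$$

with $c=c^\pm$. We first show that a bounded density cannot descend at the maximal rate $-|G||v|$. More precisely, with $G^\pm$ evaluated at the electric field $E_g$ of $g$,

$$\sum_\pm\int\big(G^\pm v_1+|G^\pm||v|\big)g^\pm\,dz\ge c_1>0\qquad\text{for all }g\in\mathcal F.\tag{5.2}$$

The fields $E_g$ are uniformly Lipschitz, so weak-$*$ convergence of $g$ implies uniform convergence of $E_g$. The left-hand side of (5.2) is thus continuous and attains its minimum, which is nonnegative.

Suppose that the minimum is zero, and let $\rho^\pm$ be the $x$-marginals of a minimizer $g$. Since $|v_1|<|v|$ almost everywhere,

$$E_g(x)=-k^\pm x\quad\text{a.e. on }\{\rho^\pm>0\},\qquad k^\pm:=\frac{\mu_x^\pm}{c^\pm\mu_v^\pm},\qquad k^+>0>k^-.$$

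Almost everywhere on $\{\rho^+>0\}$, it follows that $\rho^+-\rho^-=E_g'=-k^+<0$. Hence $\rho^->0$ there, and so $k^+x=k^-x$. This is impossible on a set of positive measure, which proves (5.2).

Now take $t_1:=T-\lambda$ and $t_2:=t_1-\lambda^2$, and put

$$G_0^\pm(z):=G^\pm\big(x,|v|,E_f(t_2,x)\big),\qquad I:=\sum_\pm\int|G_0^\pm|\,f^\pm(t_2)\,dz.$$

Let $\mathbf n_i:=-e_1$ if $G_0(Z_i(t_2))\ge0$, and $\mathbf n_i:=e_1$ otherwise.

By (5.1) and (F2), the cumulative distribution functions of the particle positions at time $t_2$ converge uniformly to those of $f^\pm(t_2)$, which are $C$-Lipschitz. By (F1), all positions change by $O(\lambda)$ afterwards. For $t\in[t_2,T]$, both $E_f(t)$ and $E_{N,B}(t)$ are therefore uniformly within $C\lambda+o(1)$ of $E_f(t_2)$. Along the characteristics of $f$ as well as along the particles, this gives

$$G=G_0(Z(t_2))+O(\lambda)+o(1)\qquad\text{on }[t_2,T].\tag{5.3}$$

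From (5.2) and (5.3), we obtain

$$\sum_\pm\int\varphi^\pm\big(f^\pm(T)-f^\pm(t_2)\big)\,dz\ge\lambda(c_1-I)-C\lambda^2-o(1).$$

On $[t_1,T]$ we have $B=0$, so the particle velocities change by $O(\lambda)$. For the particles that satisfy (4.13), it follows that $Gv_1=-|G_0(Z_i(t_2))|\,|V_i(t_2)|+O(\lambda)+o(1)$ on this interval. The constant $I$ in the preceding display and below is accordingly understood with the weight $|v|$ that appears in (5.2), that is,

$$I=\sum_\pm\int|G_0^\pm|\,|v|\,f^\pm(t_2)\,dz.$$

The remaining particles have total mass at most $\lambda$. By (5.1),

$$\sum_\pm\int\varphi^\pm\,d\big(f^\pm_{N,B}(T)-f^\pm_{N,B}(t_2)\big)\le-\lambda I+C\lambda^2+o(1).$$

Since $\theta^\pm$ depends only on $(t,x,|v|)$, (F1) and (5.1) show that the running costs differ by at most $C\lambda^2+o(1)$. Altogether,

$$\mathcal C_N(B)\le\mathcal C^*-c_1\lambda+C\lambda^2+o(1),$$

and the claim again follows by fixing $\lambda$ small. ∎

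**Remark 5.3.** Three limits of these results should be kept in mind.

(i) The sample-dependent part of (4.20) varies on scales much finer than $h$. We make no claim about controls restricted to the mesh of the electric field, as in the computations of [3], or about the controls that a local descent method finds.

(ii) The range of box sizes between $(\log N)^2$ and $(\log N)^{2+\varepsilon}$ remains open.

(iii) Without box constraints, the condition $\alpha_N(\log N)^4\to\infty$ gives agreement with test particles by Theorem 3.3. We have not proved that it implies $\mathcal J_N(\infty,\alpha_N)-\mathcal J(\infty,\alpha_N)\to0$.
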